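# Optimal Decay Rate for Boundary Control of Linearized Freeway Traffic with Random Driver Relaxation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences among drivers are the usual reason for treating the relaxation time of the Aw–Rascle–Zhang (ARZ) model as unknown, yet adaptive traffic controllers assign one relaxation time to the whole road. This paper gives each driver their own and asks how fast a speed limit at the outlet can restore equilibrium. We consider the linearized congested model with independent, identically distributed, bounded and nonconstant relaxation times. We assume that an integer number $d\ge2$ of drivers enter during the time $D$ in which a traffic wave crosses the road. For initial states outside a subspace of codimension $d$, we find the exact optimal mean-square decay rate over all causal controllers. It is determined by a polynomial equation whose coefficients are Boolean cumulants, and it equals $(\ln d+\ln\ln d)/(2D)+O(1)$ as $d\to\infty$. An explicit backstepping law attains it, with an averaging recursion in place of the kernel equations. If the relaxation times have a bounded density and $d$ is large, no controller improves on this rate by more than a constant, even with small positive probability. If their distribution has an atom, equilibrium can instead be reached in almost surely finite time. For large $d$, gain errors of order $d^{-1/2}$ cost only a constant in the rate. An adaptive law that measures each entering driver but does not know the distribution achieves the optimal mean-square rate along almost every path.

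## 1 Introduction

Stop-and-go waves on a congested freeway travel upstream, against the vehicles. The ARZ model [2,3] describes them by two hyperbolic partial differential equations (PDEs), in which a relaxation time $\tau$ measures how quickly drivers adjust their speed. If $\tau$ differs from driver to driver, a wave sent from the outlet will meet drivers who had not yet entered the road when it was sent. This paper determines how much these unseen drivers limit boundary control.

### 1.1 PDE backstepping for traffic with uncertain drivers

Yu and Krstic used backstepping to stabilize the linearized ARZ model in finite time [4,5], and gave an adaptive design for an unknown constant $\tau$ [6]. Lv, Wang, Zhang and Yu [1] combined a passive identifier with a neural operator (NO) that approximates the gain kernels, extending the scalar design of [7] to $2\times2$ systems. They attribute the uncertainty in $\tau$ to the heterogeneity of drivers, but their unknown coefficients are constant in time. A driver's attribute moves with the vehicle, as in multiclass traffic models [8], so it produces a coefficient that is renewed at every arrival. We study the road, boundary conditions and actuator of [1] with this one change.

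### 1.2 Control of systems with varying and random parameters

Coron, Hu, Olive and Shang [9] obtained finite-time stabilization for coefficients that depend on time and space and are known in advance. For Markov-jumping coefficients, a nominal backstepping law is mean-square stabilizing when the coefficients stay close to their nominal values on average [10,11]. This approach has been extended to NO-approximated kernels [12,13] and to input delays [14]. These are sufficient conditions, for jumps that act on the whole domain at once, and they do not identify the best achievable rate. Optimal variance has been studied for hyperbolic PDEs coupled to a stochastic differential equation [15].

Several ideas used below come from finite-dimensional stochastic control. Cancelling the predictable part of an output is Åström's minimum-variance principle, and estimating the predictor online is the self-tuning principle [16]. Limits caused by multiplicative noise appear in [17] and, with input delay, in [18]. Ranade and Sahai [19] compared moment and logarithmic rates for scalar systems, including the special role of atoms. The new step here is an exact reduction of the random PDE to a scalar recursion with one term per driver, which makes a complete solution possible.

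***Contributions:*** For the linearized model under Assumption 1 below, we prove the following.

- We give the optimal causal controller and its exact mean-square decay rate $\gamma^*$ (Theorem 1). The converse covers nonlinear, dynamic and randomized controllers, for all initial states outside a subspace of finite codimension. The spread of the relaxation times need not be small.
- For distributions with a bounded density and large $d$, the same limit holds along almost every path, up to an additive constant. Almost sure finite-time stabilization of all initial states is possible exactly when the distribution has an atom (Theorem 2).
- We quantify the rate retained by an approximate gain, such as an NO output (Theorem 3). We also give an adaptive law that achieves $\gamma^*$ almost surely without knowing the distribution (Theorem 4).

***Organization of paper:*** Section 2 presents the model, the control law and the target system. Section 3 proves optimality. Section 4 treats approximate and adaptive gains. Section 5 gives an example, and Section 6 concludes.

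**Notation.** The norm $\|\cdot\|$ is that of $L^2(0,L)$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\lambda,\mu,L,b_\pm,\nu$, and never on $d$. The constant $M$ may also depend on $d$ and on the controller.

| Quantity | Symbol |
|---|---|
| crossing times of a vehicle and of a wave | $\ell=L/\lambda$, $D=L/\mu$ |
| headway and entry interval of driver $n$ | $h$, $I_n=[nh,(n+1)h)$ |
| scaled relaxation rate of driver $n$ and its law | $b_n$, $\nu$ |
| population mean and centering | $\langle f\rangle=\int f\,d\nu$, $Pf=f-\langle f\rangle$ |
| exact and approximate gain | $K$, $\hat K$ |

*Table 1. Nomenclature.*

## 2 Nominal Control Design

### 2.1 ARZ PDE Traffic Model with Heterogeneous Drivers

The density $\rho$, speed $v$ and relaxation time $\tau$ satisfy, on $[0,L]$,
$$
\begin{aligned}
&\rho_t+(\rho v)_x=0,\qquad (\partial_t+v\partial_x)(v-V(\rho))=\frac{V(\rho)-v}{\tau},\qquad \tau_t+v\tau_x=0,\\
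&\rho(0,t)v(0,t)=q^*,\qquad v(L,t)=v^*+U(t).
\end{aligned}\tag{1}
$$
Let $(\rho^*,v^*)$ be a congested equilibrium. This means that $v^*=V(\rho^*)$, $q^*=\rho^*v^*$, and the speeds $\lambda=v^*$ and $\mu=-\rho^*V'(\rho^*)-v^*$ are positive. With tildes denoting deviations, set
$$
m=\tilde v,\qquad u=\frac\lambda\mu\big(V'(\rho^*)\tilde\rho-\tilde v\big),\qquad b=\frac{\mu}{(\lambda+\mu)\tau}.
$$
The relaxation term vanishes at equilibrium, so in the linearization $b$ is transported at the constant speed $\lambda$. The system studied in this paper is therefore
$$
\begin{aligned}
u_t+\lambda u_x&=-(1+\lambda/\mu)\,b(t-x/\lambda)\,u,& u(0,t)&=m(0,t),\\
m_t-\mu m_x&=(1+\mu/\lambda)\,b(t-x/\lambda)\,u,& m(L,t)&=U(t).
\end{aligned}\tag{2}
$$
We write $X=(u,m)$ and take a deterministic initial state $X_0\in L^2(0,L)^2$. For constant $\tau$, the variables $-(\mu/\lambda)e^{x/(\lambda\tau)}u$ and $m$ are those of the linearized model in [1]. Since the inflow is constant, drivers enter with headway $h=1/q^*$.

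**Assumption 1.** For $n\ge0$, $b=b_n$ on $I_n$. The $b_n$ are independent, with a common law $\nu$ on $[b_-,b_+]\subset(0,\infty)$ that is not a point mass. On $[-\ell,0)$, $b$ is a given measurable function with values in $[b_-,b_+]$. Moreover, $D=dh$ for an integer $d\ge2$, and $\ell\ge2h$.

Assumption 1 holds throughout. Note that $d$ is $\lambda/\mu$ times the number of vehicles on the road. Statements about large $d$ keep $\lambda,\mu,L,\nu$ fixed.

Let $\mathcal F_n$ be generated by $b_0,\dots,b_n$ and a random seed independent of all drivers. For $n<0$ it is generated by the seed alone. A control is *admissible* if each restriction $U|_{I_n}$ is an $\mathcal F_n$-measurable element of $L^2(I_n)$. The controller may thus use the whole past trajectory and the relaxation time of every driver who has entered. Remark 2 discusses how to measure the latter.

Let $y(t)=m(0,t)$ be the speed deviation at the inlet, and define
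$$
w(x,t)=m(x,t)+\frac1\lambda\int_0^x b(t-\xi/\lambda)\,e^{-b(t-\xi/\lambda)(x-\xi)/\mu}\,u(\xi,t)\,d\xi.\tag{3}
$$
In the coordinates $\theta=t-x/\lambda$ and $\eta=t+x/\mu$, system (2) reads $u_\eta=-b(\theta)u$, $m_\theta=b(\theta)u$. Integrating the second equation from the point $(x,t)$ to the inlet gives
$$
y(\eta)=w(x,t)+\int_t^\eta b(\theta)e^{-b(\theta)(\eta-\theta)}y(\theta)\,d\theta,\qquad \eta=t+x/\mu.\tag{4}
$$
Solutions are understood along characteristics. Taking first $t=0$ and then $x=L$ in (4) yields a Volterra equation for $y$ with a bounded kernel. Hence every admissible control gives a unique solution, and $X(t)$ is $\mathcal F_n$-measurable for $t\in I_n$.

Equation (4) shows that $\|w(\cdot,t)\|\le C\|y\|_{L^2(t,t+D)}$. Also, $u(x,t)=e^{-x/(\lambda\tau)}y(t-x/\lambda)$ for $x<\lambda t$. Together with (3), these give
$$
c\,\|y\|^2_{L^2(t-\ell,t)}\le\|X(t)\|^2\le C\,\|y\|^2_{L^2(t-\ell,t+D)},\qquad t\ge\ell.\tag{5}
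$$
For $t<\ell$ we have $\|X(t)\|^2\le C\|X_0\|^2+C\|y\|^2_{L^2(0,t+D)}$.

### 2.2 Backstepping Control for a Population of Drivers

Write $z=z(b)=e^{-bh}$. For $\sigma\in[0,h]$, define functions $\kappa_j(b,\sigma)$ by
$$
\kappa_0=b,\qquad \kappa_1=e^{-b\sigma}\kappa_0+(1-e^{-b\sigma})\langle\kappa_0\rangle,\qquad \kappa_{j+1}=z\kappa_j+(1-z)\langle\kappa_j\rangle\quad(j\ge1).\tag{6}
$$
Each step is a convex combination, so $\kappa_j\in[b_-,b_+]$ for $b\in[b_-,b_+]$. For $t=nh+\sigma\in I_n$, the gain is the step function
$$
K(x,t)=\begin{cases}\langle\kappa_j(\cdot,\sigma)\rangle,& t+x/\mu\in I_{n+d-j},\quad 0\le j\le d-1,\\ \kappa_d(b_n,\sigma),& t+x/\mu\in I_n.\end{cases}\tag{7}
$$
The control law is
$$
U^*(t)=-\frac1\lambda\int_0^L b(t-x/\lambda)e^{-b(t-x/\lambda)(L-x)/\mu}u(x,t)\,dx-\frac1\mu\int_0^LK(x,t)w(x,t)\,dx.\tag{8}
$$
Equivalently, it imposes $w(L,t)=-\mu^{-1}\int_0^LKw\,dx$. By (4), the closed loop is again a Volterra equation with a bounded kernel, and the resulting control is admissible. The same holds for any bounded causal gain in place of $K$.

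To state the target system, put $\tilde\kappa_j=P\kappa_j$ and define functions of $b$ by
$$
\psi_0=1,\qquad \psi_{j+1}=P[z\psi_j].\tag{9}
$$
Associate with driver $n$ the number
$$
F_n=\int_{I_n}e^{-b_n((n+1)h-\theta)}y(\theta)\,d\theta,
$$
and set $F_n=0$ for $n<0$. For $\eta\in I_n$, let $(Rf)(\eta)=\int_{nh}^\eta e^{-\langle b\rangle(\eta-s)}f(s)\,ds$.

**Lemma 1** *[Target system].* Let $U$ be admissible. There is a function $\Gamma$ on $[0,\infty)$ with the following properties.

1. For $t\ge0$, $\Gamma(t+D)=U(t)-U^*(t)$, where (8) is evaluated along the trajectory.
2. $\Gamma|_{[0,D)}$ is the image of $X_0$ under a deterministic bounded linear map onto $L^2(0,D)$, which does not depend on $U$.
3. For every $n\ge0$ and almost every $\eta=nh+\sigma\in I_n$,
$$
y=S+(b_n-\langle b\rangle)RS,\qquad S(\eta)=\Gamma(\eta)+\sum_{j=1}^{d-1}\tilde\kappa_j(b_{n-j},\sigma)F_{n-j},\tag{10}
$$
$$
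F_n=G_n-\sum_{j=1}^{d-1}\psi_j(b_{n-j})F_{n-j},\qquad G_n=\int_{I_n}e^{-\langle b\rangle((n+1)h-s)}\Gamma(s)\,ds.\tag{11}
$$

Moreover, $\Gamma|_{I_n}$ and $G_n$ are $\mathcal F_{n-d}$-measurable, while $S|_{I_n}$ and $F_n$ are $\mathcal F_{n-1}$-measurable.

**Proof.** Fix $\eta=nh+\sigma\in I_n$, and put $t=\max(\eta-D,0)$ and $f(s)=w(\mu(s-t),t)$. Let $g$ be the step function on $(t,\eta)$ that equals $\langle\kappa_j(\cdot,\sigma)\rangle$ on $I_{n-j}$ for $j<d$, and $\kappa_d(b_{n-d},\sigma)$ on $I_{n-d}$. Define
$$
\Gamma(\eta)=f(\eta)+\int_t^\eta g(s)f(s)\,ds.
$$
For $\eta\ge D$, this equals $U(t)-U^*(t)$ by (3), (7) and (8). On $[0,D)$, it is an invertible Volterra transform of $w(\cdot,0)$, and $w(\cdot,0)=m(\cdot,0)$ when $u(\cdot,0)=0$. This proves the first two properties and the measurability of $\Gamma$.

Substitute (4) for $f$ and exchange the integrals. We obtain
$$
y(\eta)=\Gamma(\eta)+\int_t^\eta\big[\varphi(\theta,b(\theta))-g(\theta)\big]y(\theta)\,d\theta,\tag{12}
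$$
where
$$
\varphi(\theta,b)=be^{-b(\eta-\theta)}+\int_\theta^\eta g(s)\,be^{-b(s-\theta)}ds.
$$
This function solves $\partial_\theta\varphi=b(\varphi-g)$ with $\varphi(\eta,b)=b$. Let $\theta_0=\eta$ and $\theta_j=(n-j+1)h$ for $j\ge1$. Since $g$ is constant on $I_{n-j}\cap(t,\eta)$, there we have
$$
\varphi(\theta,b)-g=e^{-b(\theta_j-\theta)}\big(\varphi(\theta_j,b)-g\big).
$$
Comparison with (6) shows by induction that $\varphi(\theta_j,b)=\kappa_j(b,\sigma)$.

Put $H(\eta)=\int_{nh}^\eta e^{-b_n(\eta-\theta)}y(\theta)\,d\theta$. In (12), the interval $I_n$ contributes $(b_n-\langle b\rangle)H(\eta)$. For $1\le j\le d-1$, the interval $I_{n-j}$ contributes $\tilde\kappa_j(b_{n-j},\sigma)F_{n-j}$. The interval $I_{n-d}$ contributes zero. Thus $y=S+(b_n-\langle b\rangle)H$. Since $H'=y-b_nH$, it follows that $H'+\langle b\rangle H=S$. Hence $H=RS$, which is (10).

Finally, $F_n$ is the value of $H$ at the right end of $I_n$. By (6),
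$$
\tilde\kappa_1=P[e^{-b\sigma}(b-\langle b\rangle)],\qquad \tilde\kappa_{j+1}=P[z\tilde\kappa_j].
$$
Because
$$
\int_0^he^{-\langle b\rangle(h-\sigma)}e^{-b\sigma}(b-\langle b\rangle)\,d\sigma=e^{-\langle b\rangle h}-z,
$$
we get $\int_0^he^{-\langle b\rangle(h-\sigma)}\tilde\kappa_j\,d\sigma=-\psi_j$ for all $j\ge1$. This is (11). The remaining measurability claims follow by induction on $n$. ∎

The proof is algebraic. It remains valid if all means are taken with respect to any other law on $[b_-,b_+]$.

The numbers $G_0,\dots,G_{d-1}$ are fixed by $X_0$. By the second property,
$$
\mathcal N=\{X_0:\ G_0=\dots=G_{d-1}=0\}
$$
is a closed subspace of codimension $d$. For $X_0\in\mathcal N$, the law (8) makes every $F_n$ vanish, so the road reaches equilibrium in finite time.

**Remark 1.** If future drivers were known, one could take $g=\varphi(\theta_j,b_{n-j})$ on every interval $I_{n-j}$. Then (12) would read $y=\Gamma$, and equilibrium could be reached at time $\ell+D$, in agreement with [9]. This choice replaces $\langle\kappa_j\rangle$ by $\kappa_j(b_{n-j},\sigma)$ in (6). The recursion is linear and the drivers are independent, so $K$ is the conditional expectation of this noncausal gain given the drivers who have entered. It is therefore the minimizer of the least-squares loss for a network trained to predict the noncausal gain from the past. If all drivers have the same $\tau$, then $K\equiv b$ and (8) reduces to $U^*=(\tau\rho^*)^{-1}\int_0^L\tilde\rho\,dx$.

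## 3 The Optimal Decay Rate

### 3.1 Properties of the target coefficients

Let $\beta_i=\langle z\psi_{i-1}\rangle$ for $i\ge1$. Then (9) gives, for $j\ge1$,
$$
\psi_j=z^j-\sum_{i=1}^j\beta_iz^{j-i},\qquad\text{and hence}\qquad \langle z^j\rangle=\sum_{i=1}^j\beta_i\langle z^{j-i}\rangle.\tag{13}
$$
The second relation identifies the $\beta_i$ as the Boolean cumulants of $z$ [20], and the $\psi_j$ as its Boolean Appell polynomials [21]. The first extends $\psi_j$ to an entire function of $b$.

**Lemma 2** *[Bounds on the coefficients].* All $\beta_i$ are positive, and $\sum_{i\ge1}\beta_ie^{ib_-h}\le1$. For $1\le j\le d$:

(a) $\langle\psi_j^2\rangle=\beta_{2j}$ and $ch^2\le\beta_{2j}\le Ch^2$.

(b) $\beta_{2j}=h^2(\varsigma(jh)+O(h))$ uniformly in $j$, where $\varsigma(t)=\langle(e^{-tPbP}Pb)^2\rangle>0$ and $b$ acts by multiplication on $L^2(\nu)$.

(c) $|\psi_j(b)|\le h(|b|+2b_+)e^{|b|D}$ for complex $b$.

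(d) $(z-1)z^{j-1}\le\psi_j(b)\le2(z-1)z^{j-1}$ for real $b\le-b_+$.

**Lemma 3** *[Small-ball estimate].* Let $\nu$ have a bounded density, and fix $C_1$. There are $C$ and $c_1\in(0,1]$, independent of $d$, with the following property. Every function
$$
\chi=\frac1h\Big(\psi_j+\sum_{i=1}^{j-1}Q_i\psi_i\Big),\qquad 1\le j\le d-1,\quad Q_i\in[-C_1h,C_1h],
$$
satisfies $\langle\chi\rangle=0$, $\langle\chi^2\rangle\ge1/C$, $|\chi|\le C$ on $[b_-,b_+]$, and
$$
\sup_{a\in\mathbb R}\nu\{|\chi-a|\le r\}\le Cr^{c_1}\qquad(r>0).\tag{14}
$$

The proofs are in Appendices A and B. Define $\gamma^*$ as the unique real root of
$$
\Lambda(\gamma):=\sum_{j=1}^{d-1}\beta_{2j}\,e^{2\gamma jh}=1.\tag{15}
$$
Lemma 2 gives $\Lambda(b_-)<1$. Thus $b_-<\gamma^*<\infty$, whatever the length of the road.

### 3.2 Mean-square decay

**Theorem 1** *[Optimal causal control].* Consider system (2) under Assumption 1.

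(i) For every $X_0$, the law (8) minimizes $\mathbb E\,y(t)^2$ among admissible controls, for almost every $t$.

(ii) Under (8), $\mathbb E\|X(t)\|^2\le Me^{-2\gamma^*t}\|X_0\|^2$ for all $t\ge0$.

(iii) For every $X_0\notin\mathcal N$ there is $\delta>0$ such that every admissible control satisfies
$$
\mathbb E\|X(t)\|^2\ge\delta e^{-2\gamma^*t},\qquad t\ge\ell+D.
$$

(iv) As $d\to\infty$,
$$
2D\gamma^*=\ln d+\ln\ln d-\ln\big(D^2\varsigma(D)\big)+o(1).
$$

**Proof.** *A. Second moments.* Condition on $\mathcal F_{n-d}$. Then $\Gamma$ is fixed on $[0,(n+1)h)$, and $F_0,\dots,F_n$ are bounded by (11). Each $F_k$ is $\mathcal F_{k-1}$-measurable, and $\psi_j$ and $\tilde\kappa_j$ have mean zero. So the terms of the sums in (10) and (11) are martingale differences, orthogonal to each other and to the fixed terms. In addition, $b_n$ is independent of $S|_{I_n}$.

With $a_n=\mathbb EF_n^2$, we obtain the following identities in $[0,\infty]$:
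$$
a_n=\mathbb EG_n^2+\sum_{j=1}^{d-1}\beta_{2j}a_{n-j},\tag{16}
$$
$$
\mathbb E\,y(\eta)^2=\mathbb E\,\Gamma(\eta)^2+\operatorname{Var}(b)\,\mathbb E(R\Gamma)(\eta)^2+\sum_{j=1}^{d-1}\varpi_j(\sigma)a_{n-j}.\tag{17}
$$
Here $\varpi_j=\langle\tilde\kappa_j^2\rangle+\operatorname{Var}(b)\langle(R\tilde\kappa_j)^2\rangle\in[0,C]$, with $R$ acting in $\sigma$.

No control affects $\Gamma$ on $[0,D)$, and (8) makes $\Gamma=0$ afterwards. By (16) and induction, it minimizes every $a_n$. Statement (i) then follows from (17).

*B. Upper and lower bounds.* Let $\hat a_n=a_ne^{2\gamma^*nh}$. By (15) and (16), $\hat a_n$ is at least a convex combination of its $d-1$ predecessors. Under (8), equality holds for $n\ge d$. In that case
$$
\hat a_n\le\max_{k<d}\hat a_k\le M\|X_0\|^2,
$$
and (17) and (5) give (ii).

If $X_0\notin\mathcal N$, choose $k<d$ with $G_k\ne0$. For every control, $a_n\ge\beta_2^{\,n-k}G_k^2$ for $n\ge k$. This gives a positive lower bound on $d-1$ consecutive values of $\hat a_n$, and the convex combinations propagate it to all later $n$. For $t\ge\ell+D$, the interval $[t-\ell,t]$ contains some $I_n$ with $n\ge d$. Since
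$$
F_n^2\le h\,\|y\|^2_{L^2(I_n)},\tag{18}
$$
statement (iii) follows from (5).

*C. Asymptotics.* Lemma 2(a) and (15) give
$$
ch^2e^{2\gamma^*(D-h)}\le1\le Che^{2\gamma^*D}.
$$
Hence $\gamma^*$ is of order $\ln d$, and $\gamma^*h\to0$. The weights $e^{2\gamma^*jh}$ in (15) therefore concentrate near $jh=D$, and their sum is $(1+o(1))e^{2\gamma^*D}/(2\gamma^*h)$. By Lemma 2(b) and the continuity of $\varsigma$,
$$
\frac{e^{2\gamma^*D}}{2\gamma^*D}=(1+o(1))\frac{d}{D^2\varsigma(D)}.
$$
Taking logarithms gives (iv). ∎

### 3.3 Almost sure decay

A lower bound on a second moment could be caused by rare sequences of drivers. The next theorem shows that this does happen when $\nu$ has an atom, and that for a bounded density the limit is also felt by typical sequences.

**Theorem 2** *[Pathwise limits].* Consider system (2) under Assumption 1.

(i) If $\nu$ has an atom, there is an admissible feedback that brings every $X_0$ to zero in almost surely finite time.

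(ii) If $\nu$ has no atom and $X_0\notin\mathcal N$, then under every admissible control, almost surely $X(t)\ne0$ for all $t\ge\ell+D$.

(iii) If $\nu$ has a bounded density, there are $C$ and $d_0$ such that, for $d\ge d_0$, $X_0\notin\mathcal N$ and every admissible control,
$$
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\ge-\gamma^*-C\qquad\text{almost surely.}
$$

**Proof.** *A. Finite time.* Let $b^\circ$ be an atom. Use the law (8) and Lemma 1 with all means taken for the point mass at $b^\circ$. Then $\Gamma=0$ on $[D,\infty)$, and $\tilde\kappa_j(b^\circ,\sigma)=0$. Almost surely, some $2d-1$ consecutive drivers of index at least $1$ all have the value $b^\circ$. By (10), $y$ vanishes on the last $d$ of their intervals. By (11), all later $F_n$ vanish, and so does $y$. With (5), this proves (i).

For (ii), let $k_0<d$ be the first index with $G_{k_0}\ne0$, so that $F_{k_0}\ne0$. By (11), $F_{n+1}+\psi_1(b_n)F_n$ is $\mathcal F_{n-1}$-measurable, and so is $F_n$. The function $\psi_1$ is injective and $\nu$ has no atom. By induction, almost surely $F_n\ne0$ for all $n\ge k_0$. Now use (18) and (5).

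*B. Blocks of drivers.* We turn to (iii). By Lemma 2(c), $|\psi_j|\le C_0h$ on $[b_-,b_+]$ for $1\le j\le d$. Let $p=\lceil d/\ln d\rceil$, and take $d$ so large that $2p\le d$ and $C_0hp\le1/2$. Consider a block $J=\{n_0,\dots,n_0+p-1\}$ and its successor $J'=J+(d-p)$.

In parts B and C, all probabilities are conditional on $\mathcal F_{n_0-1}$. For $n_0\le n\le n_0+d-1$, equation (11) takes the form
$$
F_n=A_n-\sum_{k=n_0}^{n-1}\psi_{n-k}(b_k)F_k,\tag{19}
$$
where $A_n$ is $\mathcal F_{n_0-1}$-measurable. Put $\alpha=|(A_k)_{k\in J}|$ and $F_J=(F_k)_{k\in J}$, and suppose that $\alpha>0$. The triangular matrix in (19), restricted to $J$, has norm at most $C_0hp\le1/2$. Using also the orthogonality of martingale differences, we get
$$
\tfrac23\alpha\le|F_J|\le2\alpha,\qquad \sum_{k\in J}\mathbb E(F_k-A_k)^2\le Cph^2\alpha^2\le C\alpha^2/d.\tag{20}
$$

Fix $n\in J'$ and $l\in J$. Regard (19) at the indices $l+1,\dots,n$ as a triangular system for $F_{l+1},\dots,F_n$. Its inverse has unit diagonal and depends only on $(b_i)_{i>l}$. The other entries of the inverse are bounded by $C_0h(1+C_0h)^d\le C_1h$, where $C_1=C_0e^{C_0D}$. Consequently,
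$$
F_n=\Theta_l-h\sum_{k=n_0}^{l}\chi_{k,l}(b_k)F_k.\tag{21}
$$
The number $\Theta_l$ and the functions $\chi_{k,l}$ are determined by $\mathcal F_{n_0-1}$ and $(b_i)_{i>l}$. Each $\chi_{k,l}$ has the form in Lemma 3, with $j=n-k$.

*C. The next block is rarely small.* We claim that, for $n\in J'$ and $0<r\le1$,
$$
\mathbb P(|F_n|\le rh\alpha)\le Cr^{c_1/8}.\tag{22}
$$
We combine two estimates.

First, by (20), there is a first index $l\in J$ with $|F_l|\ge2\alpha/(3\sqrt p)$. For each fixed $l$, neither the event that $l$ is this index nor the values $F_k$, $k\le l$, depend on $b_l$. Condition on all drivers except $b_l$ and apply (14) to (21). Summing over these disjoint events gives
$$
\mathbb P(|F_n|\le rh\alpha)\le C(r\sqrt p)^{c_1}.\tag{23}
$$

Second, take $l=n_0+p-1$ in (21) and condition on $(b_i)_{i>l}$. This does not change the joint law of the drivers in $J$. Split the sum as $\Sigma_1+\Sigma_2$, where
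$$
\Sigma_1=\sum_{k\in J}\chi_{k,l}(b_k)A_k,\qquad \Sigma_2=\sum_{k\in J}\chi_{k,l}(b_k)(F_k-A_k).
$$
The terms of $\Sigma_2$ are martingale differences, so $\mathbb E\Sigma_2^2\le C\alpha^2/d$ by (20). The terms of $\Sigma_1$ are independent, and
$$
\sup_a\mathbb P(|\Sigma_1-a|\le2r\alpha)\le Cr^{c_1/2}.
$$
To see this, distinguish two cases.

- If some $|A_k|\ge\sqrt r\,\alpha$, condition on the other terms and use (14).
- Otherwise, $\Sigma_1$ has variance at least $c\alpha^2$, and the third absolute moments of its terms sum to at most $C\sqrt r\,\alpha^3$. The Berry–Esseen theorem [22, XVI.5] bounds the distance between the distribution function of $\Sigma_1$ and the corresponding Gaussian one by $6$ times this sum divided by the variance to the power $3/2$. The probability is therefore at most $C(r+\sqrt r)$.

Chebyshev's inequality for $\Sigma_2$ now gives
$$
\mathbb P(|F_n|\le rh\alpha)\le Cr^{c_1/2}+\frac{C}{dr^2}.\tag{24}
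$$
For $r\ge d^{-1/4}$, (24) implies (22). For $d^{-1}\le r\le d^{-1/4}$, use monotonicity in $r$ and (24) at $d^{-1/4}$, which give the bound $Cd^{-c_1/8}\le Cr^{c_1/8}$. For $r\le d^{-1}$, use (23) and $r\sqrt p\le\sqrt r$. This proves (22).

*D. Iteration.* Let $\alpha'$ be the analogue of $\alpha$ for $J'$. By (20) and the inequality between arithmetic and geometric means,
$$
\alpha'\ge\tfrac12|F_{J'}|\ge\tfrac12\sqrt p\prod_{n\in J'}|F_n|^{1/p}.
$$
Hence
$$
\Xi:=\ln^+\frac{h\sqrt p\,\alpha}{\alpha'}\le\ln2+\frac1p\sum_{n\in J'}\ln^+\frac{h\alpha}{|F_n|}.
$$
By (22), $\mathbb E[\Xi^2\mid\mathcal F_{n_0-1}]\le C$, and in particular $\alpha'>0$ almost surely. The variable $\Xi$ is $\mathcal F_{n_0+d-p-1}$-measurable, so it is known at the start of $J'$.

Begin with $n_0=k_0$, for which $\alpha>0$, and let $\alpha_i$ belong to the $i$th successive block. The strong law for martingale differences with bounded second moments gives, almost surely,
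$$
\liminf_{i\to\infty}\frac{\ln\alpha_i}{i}\ge\ln(h\sqrt p)-C\ge-\tfrac12(\ln d+\ln\ln d)-C.
$$
Successive blocks are separated by the time $(d-p)h\ge D(1-2/\ln d)$. By (20), (18) and (5), for all large $i$ the $i$th block contains an index $n$ with $\|X((n+1)h)\|\ge c\alpha_i/\sqrt{ph}$. Therefore
$$
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{t}\ge-\frac{\ln d+\ln\ln d+C}{2D(1-2/\ln d)}.
$$
By Theorem 1(iv), the right side is at least $-\gamma^*-C$ for large $d$. ∎

**Remark 2.** Under the hypotheses of (ii), noise-free state measurements reveal each $b_n$ with $n\ge d$ immediately after entry. Indeed, for $\eta\in I_n$ the quantity $S(\eta)-\tilde\kappa_1(b_{n-1},\sigma)F_{n-1}$ is $\mathcal F_{n-2}$-measurable. Also $F_{n-1}\ne0$, and $\tilde\kappa_1(\cdot,\sigma)$ is analytic and nonconstant. So almost surely $S\ne0$ almost everywhere on $I_n$. By (10), $y$ cannot vanish on any interval $[nh,nh+\delta]$. Along the vehicle's path, $u$ is then nonzero and decays at the rate $1/\tau$, which determines $b_n$.

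## 4 Stabilization under Approximated and Adaptive Gain Feedback

As in the gain-only approach of [1,23], we retain the exact transformation and treat the gain error as a boundary perturbation. Let $\hat K$ be a measurable gain that is bounded by a deterministic constant and is $\mathcal F_n$-measurable for $t\in I_n$. It may, for instance, be produced by an NO.

**Theorem 3** *[Stabilization under an approximate gain].* Let Assumption 1 hold, and use (8) with $\hat K$ in place of $K$. Suppose that, almost surely, $\|\hat K(\cdot,t)-K(\cdot,t)\|\le\epsilon$ for all $t$ beyond a deterministic time. There is $C_*$, independent of $d$, such that every $\gamma\ge0$ with
$$
(1+C_*\epsilon^2/h)\,\Lambda(\gamma)<1\tag{25}
$$
satisfies
$$
\mathbb E\|X(t)\|^2\le Me^{-2\gamma t}\|X_0\|^2,\qquad \limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le-\gamma\quad\text{almost surely.}
$$
Here $M$ may depend on $\gamma$. If $\epsilon\le\sqrt h$ and $d$ is large, (25) holds with $\gamma=\gamma^*-C$.

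**Proof.** *A. Perturbed target system.* Put $W_n=\mathbb E\int_{I_n}\Gamma^2$ and $Y_n=\mathbb E\int_{I_n}y^2$. The closed loop is a Volterra equation with a bounded kernel, so each of these numbers is at most a finite multiple of $\|X_0\|^2$. Equations (16) and (17) give
$$
a_n\le hW_n+\sum_{j=1}^{d-1}\beta_{2j}a_{n-j},\qquad Y_n\le CW_n+Ch\sum_{j=1}^{d-1}a_{n-j}.
$$
We have $\Gamma(t+D)=\mu^{-1}\int_0^L(K-\hat K)w\,dx$ and $\|w(\cdot,t)\|\le C\|y\|_{L^2(t,t+D)}$. Hence, for all $n$ beyond a fixed index,
$$
W_n\le C\epsilon^2h\sum_{j=0}^dY_{n-j}.
$$

*B. Weighted sums.* Let $\omega=e^{2\gamma h}$ and $\Lambda=\Lambda(\gamma)<1$. By Lemma 2(a), $ch^2\omega^{d-1}<1$, so $1\le\omega\le C$. It follows that $\sum_{j=0}^d\omega^j\le C\Lambda/h^2$. Fix $N$ and write $[a]=\sum_{n=0}^N\omega^na_n$, and likewise for $W$ and $Y$. The three inequalities yield, in turn,
$$
[a]\le\frac{h[W]}{1-\Lambda},\qquad [Y]\le\frac{C[W]}{1-\Lambda},\qquad [W]\le M\|X_0\|^2+C_*\frac{\epsilon^2}{h}\frac{\Lambda}{1-\Lambda}[W].
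$$
Under (25), the last term can be absorbed, uniformly in $N$. Thus
$$
\mathbb E\sum_{n\ge0}e^{2\gamma nh}\|y\|^2_{L^2(I_n)}\le M\|X_0\|^2.
$$
In particular, the sum is almost surely finite. Both estimates now follow from (5).

For the last claim, split (15) at $j=d/2$. For $\delta\ge0$ this gives
$$
\Lambda(\gamma^*-\delta)\le e^{-\delta D}+Che^{\gamma^*D}.
$$
The last term tends to zero by Theorem 1(iv), so a sufficiently large constant $\delta$ ensures (25). ∎

We can now remove the knowledge of $\nu$. The update law is the empirical distribution of the drivers seen so far,
$$
\hat\nu_n=\frac1{n+1}\sum_{k=0}^n\delta_{b_k}.\tag{26}
$$

**Theorem 4** *[Stabilization under adaptive control].* Let Assumption 1 hold. On each $I_n$, use (6)–(8) with all means taken with respect to $\hat\nu_n$. Then, for every $X_0$,
$$
\limsup_{t\to\infty}\frac1t\ln\|X(t)\|\le-\gamma^*\qquad\text{almost surely.}
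$$

**Proof.** Let $\hat K$ be the resulting gain. It takes values in $[b_-,b_+]$. Almost surely $\hat\nu_n\to\nu$ weakly. Weak convergence on a compact interval is uniform over bounded equicontinuous families of functions. Induction on $j$ in (6) therefore shows that the estimated $\kappa_j$ and their means converge uniformly in $(b,\sigma)$. Hence, almost surely,
$$
\epsilon_n:=\sup_{t\in I_n}\|\hat K(\cdot,t)-K(\cdot,t)\|\to0.
$$

Fix $\gamma\in[0,\gamma^*)$ and choose $\epsilon>0$ satisfying (25). Given $n_0$, form an auxiliary gain that equals $K$ on each $I_n$ with $n\ge n_0$ and $\epsilon_n>\epsilon$, and equals $\hat K$ elsewhere. Theorem 3 applies to this gain. Its trajectory coincides with the adaptive one on the event $\{\sup_{n\ge n_0}\epsilon_n\le\epsilon\}$, whose probability tends to one as $n_0\to\infty$. So the adaptive trajectory decays at rate at least $\gamma$ almost surely. Let $\gamma$ increase to $\gamma^*$ along a sequence. ∎

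When $\nu$ has a bounded density, $d$ is large and $X_0\notin\mathcal N$, Theorem 2(iii) shows that this adaptive law is within a constant of the best pathwise rate of any causal controller, including those that know $\nu$.

## 5 Example

Suppose there are two types of drivers, with values $z_1,z_2$ of $z$ and probabilities $\pi,1-\pi$. The mean-zero subspace of $L^2(\nu)$ is one-dimensional, so (9) gives
$$
\beta_{2j}=\pi(1-\pi)(z_1-z_2)^2\big((1-\pi)z_1+\pi z_2\big)^{2j-2}.
$$
Equation (15) is then a geometric sum.

Take the road used in [1]: $L=600$ m, Greenshields' relation with free-flow speed $40$ m/s and maximum density $160$ veh/km, and $\rho^*=120$ veh/km. Then $\lambda=10$ m/s, $\mu=20$ m/s, $h=5/6$ s, $D=30$ s and $d=36$.

If all drivers share one known relaxation time, equilibrium is reached after $\ell+D=90$ s. If instead $\tau=50$ s and $\tau=70$ s are equally likely, then $\beta_2\approx2.47\times10^{-6}$, and (15) gives $\gamma^*\approx0.21\ \mathrm s^{-1}$. For $X_0\notin\mathcal N$, no causal controller makes the root-mean-square state decay at a higher rate.

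## 6 Conclusion

For the linearized ARZ model with independent random relaxation times, the drivers who enter while a control wave crosses the road impose a finite optimal mean-square decay rate. This rate is given exactly by (15) and grows only logarithmically with the number of vehicles. The optimal gain is the conditional mean of the noncausal backstepping gain. It can be computed by the recursion (6) and learned online.

The achievability results assume noise-free measurements, and none of the results is claimed for the nonlinear model (1). Correlated drivers, nonlinear dynamics and the sharp constant in Theorem 2(iii) remain open.

## Appendix A. Proof of Lemma 2

On the mean-zero subspace of $L^2(\nu)$, the operator $Z=PzP$ is self-adjoint and satisfies $e^{-b_+h}\le Z\le1$. We have $\psi_1=Pz\ne0$ and $\psi_j=Z^{j-1}\psi_1$. Hence $\beta_1=\langle z\rangle>0$, and for $i\ge2$,
$$
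\beta_i=\langle\psi_1\psi_{i-1}\rangle=\langle\psi_1Z^{i-2}\psi_1\rangle>0.
$$
In particular, $\beta_{2j}=\langle\psi_j^2\rangle$, and
$$
e^{-2b_+D}\operatorname{Var}(z)\le\beta_{2j}\le\operatorname{Var}(z),\qquad 1\le j\le d.
$$
Since $he^{-b_+h}\le|z'(b)|\le h$ on $[b_-,b_+]$, the variance of $z$ is comparable to $h^2\operatorname{Var}(b)$. This proves (a).

Next, $Z=I-hPbP+O(h^2)$ in operator norm on that subspace, and $\psi_1=-hPb+O(h^2)$. Therefore $\psi_j=-he^{-jhPbP}Pb+O(h^2)$ uniformly for $jh\le D$. This proves (b).

The positive numbers $M_j=\langle z^j\rangle e^{jb_-h}$ are nonincreasing in $j$. By (13),
$$
M_j=\sum_{i=1}^j\beta_ie^{ib_-h}M_{j-i}\ge M_j\sum_{i=1}^j\beta_ie^{ib_-h}.
$$
So $\sum_i\beta_ie^{ib_-h}\le1$. In particular, $\sum_{i\ge2}\beta_i\le1-\beta_1\le b_+h$.

Finally, write (13) as
$$
\psi_j=(z-1)z^{j-1}+r_j,\qquad r_j=(1-\beta_1)z^{j-1}-\sum_{i=2}^j\beta_iz^{j-i}.
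$$
For complex $b$, the first term is bounded by $|b|he^{|b|D}$, and $|r_j|\le2b_+he^{|b|D}$. This proves (c). For $b\le-b_+$, we have $z-1\ge b_+h$ and $0\le r_j\le b_+hz^{j-1}$. This proves (d). ∎

## Appendix B. Proof of Lemma 3

We use Cartan's estimate [24, Ch. I, Thm. 11]. Let $f$ be holomorphic on the closed disc of radius $2eR_0$ about a point, with $|f|=1$ at the centre and $|f|\le M_0$ throughout. For $0<\delta\le1$,
$$
\ln|f|\ge-\Big(2+\ln\frac{3e}{2\delta}\Big)\ln M_0
$$
on the concentric disc of radius $R_0$, outside a family of discs whose radii sum to at most $4\delta R_0$.

Clearly $\langle\chi\rangle=0$. By Lemma 2(c), $\chi$ is entire and
$$
|\chi(b)|\le(1+C_1D)(|b|+2b_+)e^{|b|D}.\tag{27}
$$
Let $C_2$ be the resulting bound on $[b_-,b_+]$, and put $B=\max(b_+,\,2C_1+C_2+2)$. At $b=-B$ we have $z=e^{Bh}$, and Lemma 2(d) gives
$$
h\chi(-B)\ge(z-1)z^{j-1}\Big(1-2C_1h\sum_{i\ge1}z^{-i}\Big)=z^{j-1}(z-1-2C_1h)\ge(C_2+2)h.
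$$

It suffices to prove (14) for small $r\le1$. If $|a|>C_2+1$, the set in (14) is empty. Otherwise $|\chi(-B)-a|\ge1$, and we apply Cartan's estimate to
$$
f=\frac{\chi-a}{\chi(-B)-a},
$$
with centre $-B$ and $R_0=B+b_+$. By (27), we may take $M_0\ge e$ independent of $d$, $j$, $a$ and the $Q_i$.

Choose $\delta$ so that the lower bound for $|f|$ equals $2r$. Then $\delta=Cr^{c_1}$ with $c_1=1/\ln M_0$. The set $\{b\in[b_-,b_+]:|\chi(b)-a|\le r\}$ lies in the exceptional discs, so its Lebesgue measure is at most $Cr^{c_1}$. Since $\nu$ has a bounded density, (14) follows.

Taking $a=0$ and a fixed $r$ with $Cr^{c_1}\le1/2$ gives $\langle\chi^2\rangle\ge r^2/2$. ∎

## References

[1] K. Lv, J. Wang, Y. Zhang, H. Yu, Neural operators for adaptive control of freeway traffic, arXiv:2410.20708.

[2] A. Aw, M. Rascle, Resurrection of "second order" models of traffic flow, SIAM J. Appl. Math. 60 (2000).

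[3] H. M. Zhang, A non-equilibrium traffic model devoid of gas-like behavior, Transp. Res. B 36 (2002).

[4] H. Yu, M. Krstic, Traffic congestion control for Aw–Rascle–Zhang model, Automatica 100 (2019).

[5] H. Yu, M. Krstic, Varying speed limit control of Aw–Rascle–Zhang traffic model, IEEE Int. Conf. on Intelligent Transportation Systems, 2018.

[6] H. Yu, M. Krstic, Adaptive output feedback for Aw–Rascle–Zhang traffic model in congested regime, American Control Conference, 2018.

[7] M. Lamarque, L. Bhan, Y. Shi, M. Krstic, Adaptive neural-operator backstepping control of a benchmark hyperbolic PDE, arXiv:2401.07862.

[8] P. Bagnerini, M. Rascle, A multiclass homogenized hyperbolic model of traffic flow, SIAM J. Math. Anal. 35 (2003).

[9] J.-M. Coron, L. Hu, G. Olive, P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, J. Differential Equations 271 (2021).

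[10] J. Auriol, M. Pereira, B. Kulcsár, Mean-square exponential stabilization of coupled hyperbolic systems with random parameters, IFAC-PapersOnLine 56 (2023).

[11] Y. Zhang, H. Yu, J. Auriol, M. Pereira, Mean-square exponential stabilization of mixed-autonomy traffic PDE system, arXiv:2310.15547.

[12] Y. Zhang, J. Auriol, H. Yu, Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs, arXiv:2412.09019.

[13] K. Lyu, U. Biccari, J.-M. Wang, Robust stabilization of hyperbolic PDE-ODE systems via neural operator-approximated gain kernels, arXiv:2508.03242.

[14] Y. Zhang, Y. Cao, H. Yu, L. Liu, Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay, arXiv:2607.02081.

[15] G. Velho, J. Auriol, I. Boussaada, R. Bonalli, Stabilization and optimal control of an interconnected $n+m$ hetero-directional hyperbolic PDE-SDE system, arXiv:2502.06315.

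[16] K. J. Åström, B. Wittenmark, On self tuning regulators, Automatica 9 (1973).

[17] M. Athans, R. Ku, S. B. Gershwin, The uncertainty threshold principle, IEEE Trans. Automat. Control 22 (1977).

[18] H. Zhang, L. Li, J. Xu, M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, IEEE Trans. Automat. Control 60 (2015).

[19] G. Ranade, A. Sahai, Control capacity, IEEE Trans. Inform. Theory 65 (2019).

[20] R. Speicher, R. Woroudi, Boolean convolution, Fields Inst. Commun. 12 (1997).

[21] M. Anshelevich, Appell polynomials and their relatives II. Boolean theory, Indiana Univ. Math. J. 58 (2009).

[22] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.

[23] R. Vazquez, M. Krstic, Gain-only neural operators for PDE backstepping, arXiv:2403.19344.

[24] B. Ya. Levin, Distribution of Zeros of Entire Functions, rev. ed., American Mathematical Society, 1980.
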